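# Short strings suffice: A simpler proof of strong learning for PCFGs beyond Chomsky normal form

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the result of Clark (2021) that anchored, minimal, complete and locally unambiguous probabilistic context-free grammars have an efficient consistent estimator. Our learner looks only at very short strings. By Chebyshev's inequality their frequencies are all accurate at once, and the rest of the argument is deterministic. The proof needs no Rényi divergences, bottom up parameters or inside-outside step, and it removes the assumption of finite expected length. We also show that the original pseudocode fails on a grammar in the class, and prove that it is consistent once repaired.

**Keywords:** context-free grammars; strong learning; consistent estimator; anchors.

## 1. Introduction

Clark (2021), extending Clark and Fijalkow (2020) (CF below), gave a strong learning algorithm for a class $\mathfrak P_r$ of probabilistic context-free grammars (PCFGs) whose right hand sides have length at most $r$. The setting goes back to Horning (1969). Given only independently sampled strings, the learner must recover the grammar up to isomorphism, and its parameters to within $\epsilon$, with probability at least $1-\delta$ once the sample is large enough.

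The proof of this result, Clark's Theorem 12, has several layers. Anchors are found by an iterative search. The PCFG is rewritten in a bottom up form, whose parameters are expressed through mutual information and Rényi divergences. Each divergence is a supremum over possibly infinitely many contexts, so the argument relies on the consistency of CF's estimators. Finally an inside-outside step, whose convergence must also be justified, converts the result back to a PCFG. We know of no other proof.

We replace these layers with two observations. First, a sample of size $N$ gives the probabilities of *all* strings of length up to about $\sqrt{\log N}$ with small relative error, and each of the finitely many facts that the learner needs is settled by a context of fixed length. Secondly, each parameter is a ratio of two string probabilities, up to factors that cancel within a tree. A finite recursion removes these factors.

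Several ingredients are borrowed, though we prove all that we use. Anchors come from Stratos et al. (2016), and the idea of isolating a production by an extreme ratio comes from CF. Lemma 7, and the elimination of a nonterminal in its proof, are Clark's. Reading non-membership off a large sample is an old idea (Angluin, 1988; Kapur and Bilardi, 1992). So is normalising a weighted grammar by its partition functions (Abney et al., 1999; Chi, 1999), computed by iteration (Nederhof and Satta, 2008).

Clark states his theorem for particular pseudocode, and Section 6 shows that this pseudocode, as printed, is not consistent. Our Theorem 9 gives the same guarantee, from the same input and in polynomial time, for a simpler algorithm and a class containing $\mathfrak P_r$. The appendix, which Theorem 9 does not use, also proves the guarantee for Clark's own algorithm after a repair.

## 2. Technical Preliminaries

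A CFG $G=\langle\Sigma,V,S,P\rangle$ has terminals $\Sigma$, nonterminals $V$, start symbol $S$ and productions $P$. Fix $r\ge2$. The *possible productions* are

- $A\to B_1\dots B_k$ with $1\le k\le r$ and every $B_i\in V\setminus\{S\}$, excluding the identities $A\to A$;
- $A\to a$ with $a\in\Sigma$ and $A\ne S$.

The class $\mathcal G_r$ consists of the CFGs that use only possible productions. We discard terminals that occur in no production. An isomorphism is a renaming of nonterminals.

By a *tree* we mean a finite derivation tree whose leaves may be terminals or nonterminals; a single node is a tree. Its *yield* is the string of leaf labels, and the *span* of a node is the interval of the yield that it covers. A *parse* of $\gamma\in(V\cup\Sigma)^+$ is a tree with root $S$ and yield $\gamma$. The language $L$ is the set of terminal strings that have a parse.

### 2.1. Weighted CFGs

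Given $\theta:P\to(0,\infty)$, the weight of a tree is the product of $\theta$ over its productions, with multiplicity. Let $I(A)$ be the total weight of the trees with root $A$ and yield in $\Sigma^+$. As in Clark (2021), $G;\theta$ is a *PCFG* if $I(A)=1$ for every $A$.

Write $W(\gamma)$ for the total weight of the parses of $\gamma$. A PCFG gives $w\in\Sigma^+$ the probability $\mathbb P(w)=W(w)$.

## 3. Distributional learning

A *context* is an element $c$ of $\Sigma^*\Box\Sigma^*$. We write $|c|$ for its number of terminals and $c[\alpha]$ for the result of replacing $\Box$ by $\alpha$. The *distribution* of $\alpha\in(V\cup\Sigma)^+$ is
$$\alpha^\triangleright=\{c : c[\alpha]\text{ has a parse}\}.$$
For a terminal string this depends only on $L$. Every terminal leaf of a parse is the only child of its parent, so for $a\in\Sigma$
$$a^\triangleright=\bigcup_{A\to a\,\in P}A^\triangleright. \tag{1}$$

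## 4. Structural Conditions and Grammar Format

The next four definitions are Clark's, in our notation.

**Definition 1** *A terminal $a$ is an* anchor *of $A$ if $A\to a$ is the only production containing $a$. A grammar is* anchored *if every $A\neq S$ has an anchor.*

Choose an anchor $\phi(A)$ for each $A\ne S$, and put $x(A)=\theta(A\to\phi(A))$. Put $\phi(a)=a$ and $x(a)=1$ for terminals. Put $\phi(S)=s$ and $x(S)=1$, where $s$ is a new symbol. By convention $\mathbb P(s)=1$, every other string containing $s$ has probability $0$, and $s^\triangleright=\{\Box\}$. Extend $\phi$ to strings by concatenation and $x$ by multiplication. Then
$$\mathbb P(\phi(\gamma))=W(\gamma)\,x(\gamma). \tag{2}$$
If $\gamma$ contains $S$, this is the convention. Otherwise, expanding each nonterminal leaf to its anchor is a bijection from the parses of $\gamma$ to those of $\phi(\gamma)$, and it multiplies weights by $x(\gamma)$. In particular $\alpha^\triangleright=\phi(\alpha)^\triangleright$ for every $\alpha$.

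**Definition 2** *A grammar is* locally unambiguous *(LUA) if for each production $A\to X_1\dots X_k$ there is a string $c[u_1\dots u_k]\in L$, every parse of which has a node labelled $A$ whose children are labelled $X_1,\dots,X_k$ and span the displayed $u_1,\dots,u_k$.*

For a production $A\to a$ we have $k=1$ and $u_1=a$.

**Definition 3** *A possible production $A\to\alpha$ is* valid *if $\phi(A)^\triangleright\subseteq\phi(\alpha)^\triangleright$, that is, if $A^\triangleright\subseteq\alpha^\triangleright$. It is* redundant *if $\alpha=\beta\alpha'\gamma$ for some valid $A\to\beta B\gamma$ and $B\to\alpha'$. The grammar is* complete *if $P$ consists of exactly the valid productions that are not redundant.*

**Definition 4** *An anchored grammar in $\mathcal G_r$ is* minimal *if every anchored grammar in $\mathcal G_r$ for the same language has at least as many nonterminals. We write $\mathfrak G_r$ for the anchored, minimal, complete, LUA members of $\mathcal G_r$, and $\mathfrak P_r$ for the PCFGs on these grammars whose strings have finite expected length.*

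Until the end of Section 5, $G;\theta$ is any PCFG with $G\in\mathfrak G_r$.

**Lemma 5** *(i) A terminal $a$ is an anchor of $A\ne S$ if and only if $a^\triangleright=A^\triangleright$. Hence the nonterminals other than $S$ have distinct distributions.*

*(ii) In a tree built from valid productions, a node is determined by its label and span. Such a tree with $k$ leaves uses at most $2|V|k$ productions.*

**Proof** (i) An anchor of $A$ has distribution $A^\triangleright$ by (1). Conversely, let $a^\triangleright=A^\triangleright$. If $P$ contained $B\to a$ with $B\ne A$, then $B\to A$ and $A\to a$ would be valid, making $B\to a$ redundant. So $a$ is an anchor of $A$. The last claim holds because two nonterminals cannot share an anchor.

(ii) Nodes with the same span form a chain of only children. The symbol $S$ can occur only at its top, and a terminal only at its bottom. By (i), the distributions of the other labels strictly increase down the chain, so no label repeats. Finally, a tree with $k$ leaves has at most $2k-1$ distinct spans. ■

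**Lemma 6** *Every $A\to\alpha$ in $P$ has a* witness: *a context $c\in A^\triangleright$ such that, in every parse of $c[\alpha]$, the displayed leaves $\alpha$ are exactly the children of a node labelled $A$.*

**Proof** Let $\alpha=X_1\dots X_k$ and take $w=c[u_1\dots u_k]$ from Definition 2. A parse of $w$ shows that $c\in A^\triangleright$, and it supplies trees $\tau_i$ with root $X_i$ and yield $u_i$. Given any parse of $c[\alpha]$, graft the $\tau_i$ onto the displayed leaves. The result is a parse of $w$ in which these former leaves have labels $X_i$ and spans $u_i$. By Lemma 5(ii) they are the children named in Definition 2. ■

Call a terminal $a$ *essential* if $a^\triangleright\ne\bigcup\{b^\triangleright: b\in\Sigma,\ b^\triangleright\subsetneq a^\triangleright\}$.

**Lemma 7** *A terminal is an anchor if and only if it is essential.*

**Proof** If $a$ is not an anchor, then by Lemma 5(i) each term $A^\triangleright=\phi(A)^\triangleright$ of (1) is a proper subset of $a^\triangleright$. So $a$ is not essential.

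Now let $a$ be an anchor of $A$. Suppose that every production with $A$ on its right has the form $B\to A$ with $B\ne S$. Delete $A$, replacing its productions and those that introduce it by $B\to\alpha$ for all pairs $B\to A$, $A\to\alpha$ in $P$. No such $\alpha$ contains $A$, and no identity arises, by Lemma 5(ii). The new grammar lies in $\mathcal G_r$ and generates $L$, and the remaining nonterminals keep their anchors. This contradicts minimality.

So some $\pi=X\to\beta A\gamma$ in $P$ is not of that form. Let $c$ be its witness and put $c'=c[\phi(\beta)\Box\phi(\gamma)]$. By (2), a nonterminal $B$ has $c'\in B^\triangleright$ exactly when $c[\beta B\gamma]$ has a parse. In particular $c'\in A^\triangleright=a^\triangleright$.

If $a$ is not essential, (1) gives a nonterminal $B\ne S$ with $c'\in B^\triangleright\subsetneq A^\triangleright$. Choose one with $B^\triangleright$ maximal. Then $B\to A$ is valid, and by maximality and Lemma 5(i) it is not redundant, so it lies in $P$. Apply it to the displayed $B$ in a parse of $c[\beta B\gamma]$. We obtain a parse of $c[\beta A\gamma]$ in which the displayed $A$ is introduced by $B\to A$ rather than by $\pi$. This contradicts the choice of $c$. ■

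Thus $L$ determines $G$ up to isomorphism, which is Clark's Theorem 10. The nonterminals other than $S$ correspond to the distributions of the essential terminals, and completeness then fixes the productions.

### 4.1. Parameters

Let $A\to\alpha$ be in $P$. Expanding the leaf $A$ maps the parses of $c[A]$ injectively to those of $c[\alpha]$, and the map is onto when $c$ is a witness. Hence $W(c[\alpha])\ge\theta(A\to\alpha)W(c[A])$, with equality at a witness. By (2),
$$\min_{c\in A^\triangleright}\frac{\mathbb P(c[\phi(\alpha)])}{\mathbb P(c[\phi(A)])}=\theta(A\to\alpha)\,\frac{x(\alpha)}{x(A)}, \tag{3}$$
and a witness attains the minimum. This single identity covers start, lexical, unary and branching productions.

## 5. Algorithm

The input is $r$ and a sample of $N$ strings. Let $n(w)$ be the number of sample strings equal to $w$, with the convention $n(s)=N$. Put $m=\lfloor\sqrt{\log N}\rfloor$ and
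$$D(u)=\{c : |c|\le m,\ n(c[u])>0\}.$$

**Algorithm 1**

1. Find the observed terminals $a$ with $D(a)\ne\bigcup\{D(b): b\in\Sigma,\ D(b)\subsetneq D(a)\}$. For each distinct set $D(a)$ so obtained, create a nonterminal $A$, and let $\phi(A)$ be the alphabetically first terminal with that set. Add $S$, with $\phi(S)=s$.
2. Declare a possible production $A\to\alpha$ valid if $D(\phi(A))\subseteq D(\phi(\alpha))$. Keep the productions that are valid and not redundant according to this declaration.
3. Give each kept production the weight
$$q(A\to\alpha)=\min_{c\in D(\phi(A))}\frac{n(c[\phi(\alpha)])}{n(c[\phi(A)])}.$$
4. Starting from $z_0(A)=0$, compute $z_{h+1}(A)=\sum_\alpha q(A\to\alpha)z_h(\alpha)$ for $h=0,\dots,m$. Here each $z_h$ is $1$ on terminals and is multiplicative on strings. Output the kept productions with parameters
$$\hat\theta(A\to\alpha)=q(A\to\alpha)\,\frac{z_m(\alpha)}{z_{m+1}(A)},$$
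or the empty grammar if a denominator vanishes.

The next lemma is the only probabilistic step in the proof.

**Lemma 8** *With probability tending to $1$ as $N\to\infty$,*
$$|n(w)-N\mathbb P(w)|\le N^{-1/4}\cdot N\mathbb P(w)\quad\text{for all $w$ with }|w|\le m+r. \tag{4}$$

**Proof** Only strings in $L$ can violate (4). By Lemma 5(ii), each $w\in L$ has $\mathbb P(w)\ge\lambda^{|w|}$, where $\lambda=(\min_\pi\theta(\pi))^{2|V|}\in(0,1]$. By Chebyshev's inequality, $w$ violates the bound with probability at most $N^{-1/2}/\mathbb P(w)\le N^{-1/2}\lambda^{-|w|}$. The sum over $|w|\le m+r$ is $N^{-1/2}e^{O(m)}$, which tends to $0$. ■

**Theorem 9** *For fixed $r$, Algorithm 1 runs in time polynomial in the total length of the sample. Let $G;\theta$ be any PCFG with $G\in\mathfrak G_r$, in particular any member of $\mathfrak P_r$, and let $\epsilon,\delta>0$. There is an $N_0$ such that, given $N>N_0$ independent strings from $G;\theta$, with probability at least $1-\delta$ the output grammar is isomorphic to $G$ and, under this isomorphism, $|\hat\theta(\pi)-\theta(\pi)|<\epsilon$ for every production $\pi$.*

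**Proof** By Lemma 8 we may assume (4). All the bounds below depend only on $N$, $r$ and the target.

*The grammar.* By (4), $D(u)=\{c\in u^\triangleright:|c|\le m\}$ whenever $u$ is $s$ or a terminal string of length at most $r$. There are finitely many such sets $u^\triangleright$, and so finitely many unions of them, including the empty union. Each false inclusion between two such unions is refuted by some fixed context. Once $m$ exceeds the lengths of these contexts, every terminal is observed, and steps 1 and 2 act exactly as they would with $u^\triangleright$ in place of $D(u)$. By Lemmas 5(i) and 7, step 1 then selects the first anchor of each nonterminal other than $S$, and nothing else. By completeness, step 2 returns $P$.

*The parameters.* Let $m$ also exceed the length of a witness for each production, and put $\kappa=(1+N^{-1/4})/(1-N^{-1/4})$. By (4), each ratio in step 3 is within a factor $\kappa$ of the corresponding ratio of probabilities. So (3) gives
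$$q(A\to\alpha)=\tilde\theta(A\to\alpha)\,\frac{x(\alpha)}{x(A)},\qquad\text{where }\kappa^{-1}\theta\le\tilde\theta\le\kappa\theta .$$

Consider the trees with root $A$, terminal yield and height at most $h$. By induction on $h$, their total $q$-weight is $z_h(A)$. Their total $\theta$-weight $I_h(A)$ tends to $I(A)=1$ as $h\to\infty$. Each of them uses at most $r^h$ productions, and in its $q$-weight all the factors $x$ cancel except $1/x(A)$ at the root. Therefore
$$\kappa^{-r^h}I_h(A)\le x(A)z_h(A)\le\kappa^{r^h}I_h(A).$$
As $N\to\infty$ we have $m\to\infty$ and $r^{m+1}\log\kappa=O(r^mN^{-1/4})\to0$. So $x(A)z_h(A)\to1$ for $h=m$ and $h=m+1$, and
$$\hat\theta(A\to\alpha)=\tilde\theta(A\to\alpha)\,\frac{x(\alpha)z_m(\alpha)}{x(A)z_{m+1}(A)}\longrightarrow\theta(A\to\alpha).$$

*The running time.* On any sample of total length $T$ there are $O(T^{r+1})$ possible productions. Each $D(u)$ has at most $T$ elements and is found by scanning the sample. Step 4 makes $m+1$ passes over the productions, using rationals of at most $r^{m}T^{O(1)}$ bits, and $r^m=N^{o(1)}$. ■

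**Remark 10** The output parameters for each nonterminal sum to $1$. For targets in $\mathfrak P_r$, the output also has $I(A)=1$ for all $A$, with probability tending to $1$. To see this, let $M_{AB}$ be the expected number of children labelled $B$ of a node labelled $A$. The row sums of $\sum_kM^k$ are the expected numbers of nonterminal nodes in derivations. They are finite for the target, by Lemma 5(ii), finite expected length and the reachability of every nonterminal. So $M$ has spectral radius less than $1$. This persists for nearby parameters, whose derivations therefore have finite expected size and terminate almost surely.

## 6. Two grammars in the class

Our first example shows that the original pseudocode needs repair. Take $r=2$ and the productions
$$S\to BB\mid AD\mid DD,\qquad B\to A\mid b,\qquad A\to a\mid t,\qquad D\to d\mid t .$$
The language is $\{a,b,t\}^2\cup\{a,d,t\}\{d,t\}$, and
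$$\begin{aligned}
b^\triangleright&=\{\Box a,\Box b,\Box t,a\Box,b\Box,t\Box\}, & a^\triangleright&=b^\triangleright\cup\{\Box d\},\\
d^\triangleright&=\{\Box d,\Box t,a\Box,d\Box,t\Box\}, & t^\triangleright&=b^\triangleright\cup d^\triangleright .
\end{aligned}$$
The grammar is anchored by $a,b,d$. These are essential and have distinct distributions. In any anchored grammar, (1) forces an essential terminal to share its distribution with a nonterminal other than $S$, so the grammar is minimal. The valid productions not listed are $S\to AA\mid AB\mid BA$ and $B\to a\mid t$, and these are exactly the redundant ones. The unambiguous strings $ab,tb,ad,dt$ together use every production. So the grammar lies in $\mathfrak G_2$.

The language is finite, so all of Clark's inclusion tests are eventually correct. The first round of his Algorithm 1 selects $b$ and $d$. It then discards $t$, because $t^\triangleright=b^\triangleright\cup d^\triangleright$, and records only $B\to t$ and $D\to t$. The anchor $a$ is found in the next round, and $A\to t$ is never produced.

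There is a second problem. His Algorithm 2 tests redundancy only against pairs of productions already retained. It can reject $S\to AA$ only after retaining $S\to AB$ or $S\to BA$, so one of these three is wrongly output. Both problems disappear if the productions are chosen after the anchors, as in our step 2.

Our second example shows that Theorem 9 goes beyond $\mathfrak P_r$. Take $r=4$ and the unambiguous grammar
$$S\to B,\qquad B\to ABBD\mid b,\qquad A\to a,\qquad D\to d.$$
Among terminal strings of length at most $4$, the contexts $\Box bbd$, $abb\Box$ and $\Box$ accept exactly $\{a\}$, $\{d\}$ and $\{b,abbd\}$. It follows that the grammar is minimal and complete, so it lies in $\mathfrak G_4$. If both productions of $B$ have probability $1/2$, derivations form a critical branching process. They terminate almost surely, but the expected length is infinite.

## 7. Conclusion

The structural conditions reduce strong learning to finitely many inclusions and one ratio per production, each settled by a fixed context. A learner therefore needs accurate counts only for short strings. Like Clark, we give no bound on the sample size. Our cutoff was chosen to shorten the proof and ignores much of the data, so the original estimators may be preferable in practice.

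## Appendix. The original algorithm, repaired

For $u\in\Sigma\cup\{s\}$ and finite $Y\subseteq\Sigma^+$, write $n(c[Y])=\sum_{y\in Y}n(c[y])$, and likewise for $\mathbb P$. Put
$$\rho(u,Y)=\inf_{c\in u^\triangleright}\frac{\mathbb P(c[Y])}{\mathbb P(c[u])},\qquad 
\hat\rho(u,Y)=\min_{c:\,n(c[u])\ge\sqrt N}\frac{n(c[Y])}{n(c[u])},$$
where an empty minimum is $\infty$. Clark's algorithm accepts the inclusion $u^\triangleright\subseteq\bigcup_{y\in Y}y^\triangleright$ when $\hat\rho(u,Y)>0$.

It finds anchors in rounds. Each round removes the remaining terminals of minimal distribution and selects one from each equivalence class of them. It then discards every remaining terminal whose distribution is covered by those of the selected terminals below it. Our repair is to choose the productions afterwards, as in step 2, using this inclusion test.

With evident misprints corrected, Clark's formulas give $A\to\alpha$ the weight $\hat\rho(\phi(A),\{\phi(\alpha)\})\,\mu(A)/\mu(\alpha)$. Here $\mu(B)$ is the mean number of occurrences of $\phi(B)$ per sample string, and $\mu$ is multiplicative and equals $1$ on $S$ and on terminals. The algorithm checks that $I(S)$ is finite for these weights, and then performs one inside-outside step.

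**Proposition 11** *The repaired algorithm has the convergence property of Theorem 9 for every target in $\mathfrak P_r$.*

**Proof** *The ratios.* Fix $u$ and $Y$. We show that $\hat\rho\to\rho$ in probability. The law of large numbers, applied at a fixed context, gives the upper bound. It also shows that a false inclusion is rejected with probability tending to $1$.

For the lower bound, let $0<2\sigma<\rho$ and put $Z_c=(\rho-\sigma)n(c[u])-n(c[Y])$. Its mean is at most $-\sigma N\mathbb P(c[u])$. If $\hat\rho<\rho-2\sigma$, then $Z_c>\sigma\sqrt N$ for some $c\in u^\triangleright$. By Chebyshev's inequality this has probability at most
$$\sum_{c\in u^\triangleright}\frac{\rho^2\,\mathbb P(c[u])+\mathbb P(c[Y])}{\sigma^2\bigl(1+\sqrt N\,\mathbb P(c[u])\bigr)^2}.$$
Finite expected length makes the numerators summable, so the sum tends to $0$ by dominated convergence.

*The grammar.* If $A\to\alpha$ is valid, then $A$ derives $\alpha$ in $G$. Indeed, by Lemma 5(ii) there is a largest tree of valid productions with root $A$ and yield $\alpha$. It uses no redundant production, since splitting one would enlarge it.

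Call $A$ a parent of $a$ if $A\to a\in P$. Then $\mathbb P(c[a])$ is the sum of $\theta(A\to a)W(c[A])$ over the parents of $a$. If $A$ derives $y$, then $\mathbb P(c[y])$ is at least a fixed positive multiple of $W(c[A])$. So $\rho(a,Y)>0$ whenever every parent of $a$ derives a member of $Y$. For $u=s$ there is only one context, so a true inclusion has $\rho>0$ there too.

Only finitely many tests can arise. Hence, with probability tending to $1$, all false inclusions are rejected, all comparisons of two terminals and all validity tests are correct, and $a$ is accepted as covered by any set of terminals containing an anchor of each of its parents.

On this event, equivalent anchors are removed together, and by Lemma 7 no anchor is discarded. The anchors of the parents of a non-anchor lie strictly below it. So it cannot become minimal until one anchor of each parent has been selected, and by the end of that round it has been discarded. Thus exactly one anchor of each nonterminal other than $S$ is selected, and completeness gives $P$.

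*The parameters.* There are finitely many anchorings, so by (3) the weights have the form $\tilde\theta(A\to\alpha)g(\alpha)/g(A)$, where $g=x/\mu$ and $\tilde\theta\to\theta$ in probability. The factors $g$ cancel in every parse of a terminal string, so we may work with $\tilde\theta$.

Let $F_A(z)=\sum_\alpha\theta(A\to\alpha)z(\alpha)$, with $z(\alpha)$ as in step 4. Let $v=\sum_kM^k\mathbf 1$, with $M$ as in Remark 10. For small $\sigma>0$,
$$F(\mathbf 1+\sigma v)=\mathbf 1+\sigma v-\sigma\mathbf 1+O(\sigma^2)<\mathbf 1+\sigma v .$$
The strict inequality persists for $\tilde\theta$ near $\theta$. By induction on height, $\mathbf 1+\sigma v$ then bounds the total $\tilde\theta$-weights of trees, so the finiteness check succeeds.

Finally, fix $\pi=A\to\alpha$. Let $f(w;\theta')$ be the $\theta'$-weighted average number of uses of $\pi$ in the parses of $w$. It is continuous in $\theta'$ and at most $2|V||w|$. By dominated convergence, the mean of
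$$\Delta_\sigma(w)=\sup_{\|\theta'-\theta\|\le\sigma}|f(w;\theta')-f(w;\theta)|$$
tends to $0$ with $\sigma$. Apply the law of large numbers to $\Delta_\sigma$ and to $f(\cdot;\theta)$. It follows that the sample mean of $f(\cdot;\tilde\theta)$ converges in probability to the expected number of uses of $\pi$. This is $\theta(\pi)$ times the expected number of nodes labelled $A$, which is finite and positive. The inside-outside step normalises these means over the productions of $A$, so its output converges to $\theta$. ■
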